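# A convex analytical safe approximation to Gaussian joint chance constraints with conservatism 2 + ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a closed-form safe approximation to joint chance constraints with additive Gaussian noise. It uses no sampling and no multivariate integration, and its constraints are convex when the mean is affine in the decision. For every confidence level $\beta\ge0.95$, it accepts each decision that would still meet the chance constraint if the noise were multiplied by $2+\varepsilon$. This holds for any dimension, covariance and number of constraints. For $1/2<\beta<0.95$, the factor 2 is replaced by an explicit function of $\beta$ alone. The box approximation of Li, Kolmanovsky and Girard has no such bound, even for a scalar random walk, and neither do the approximations based on Boole's inequality, Hunter's inequality or confidence ellipsoids. A variant of our program also contains the feasible sets of the box and Boole approximations.

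## I. Introduction

This paper concerns the joint chance-constrained programming (JCCP) problem

$$
\min_x\ J(x)\qquad\text{subject to}\qquad \mathbb P\big(M\phi(x)\le m\big)\ge\beta, \tag{1}
$$

where $\phi(x)\sim\mathcal N(\mu(x),\Sigma)$ takes values in $\mathbb R^d$, $M\in\mathbb R^{n\times d}$, $m\in\mathbb R^n$ and $\beta\in(1/2,1)$. For affine $\mu$ the feasible set is convex [2], but it is defined by a high-dimensional integral.

Sampling methods such as [3] avoid this integral at the price of a guarantee that can itself fail. An *analytical safe approximation* instead replaces the chance constraint by explicit deterministic inequalities that imply it. We say that such an approximation has *conservatism at most $\rho$* if it accepts every $x$ that is feasible for (1) with $\Sigma$ replaced by $\rho^2\Sigma$. Its optimal cost then lies between the true optimal costs at these two noise levels.

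The usual analytical approximation allocates risk through Boole's inequality [4], [5], and it remains in use in current work on predictive control [6]. Alternatives rely on Hunter's inequality [7] or on a confidence ellipsoid [8]. Li, Kolmanovsky and Girard [1, Theorem 1] inscribe in the constraint polyhedron an adjustable box aligned with the eigenvectors of $\Sigma$. They prove safety and examine conservatism numerically. As Section V shows, all four methods have unbounded conservatism.

Our main result, Theorem 1, is an analytical safe approximation with conservatism arbitrarily close to 2 for all $\beta\ge0.95$. At fixed accuracy it has $O(n\log\log n)$ slack variables, uniformly as $\beta\to1$. To our knowledge, no earlier analytical approximation of (1) has a conservatism bound independent of $n$, $d$, $M$ and $\Sigma$. Corollary 1 obtains the same bound with a program that accepts every decision accepted in [1].

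The closest mathematical work concerns expected maxima of Gaussian processes. The Fernique–Talagrand theorem [9] determines them up to a universal factor. Borst et al. [10] treat the resulting functional as a convex program, and Maurer [11] gives index-by-index tail bounds. Liu [12] recasts the theorem through self-couplings, mutual information and a minimax argument. Zadik [13] and Pathak and Zhivotovskiy [14] express Gaussian width as the area under an estimation error curve. Explicit two-sided comparisons with the integrated minimum mean-square error appear in [15], [16]. Our proof builds on these ideas. What we add is a finite closed-form program that certifies a prescribed probability, is convex jointly in all the margins, and loses only the stated factor. Meka [17] approximates an expected maximum within $1+\varepsilon$, but does so by numerical integration over $n^{\tilde O(1/\varepsilon^2)}$ points.

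We write $M_i$ for row $i$ of $M$, $|\cdot|$ for the Euclidean norm, $y_+=\max(y,0)$, and $\Phi$ for the standard normal distribution function. The symbols $H$, $\mathrm I$ and $\mathrm{KL}$ denote entropy, mutual information and relative entropy, in natural units. We set $-\ln0=\infty$ and $0\cdot\infty=0$.

## II. Preliminaries

Let $a_1,\dots,a_n\in\mathbb R^d$ be unit vectors and let $a_0=0$. The vectors $g$ and $Z$ each have the standard normal law $\gamma$ on $\mathbb R^d$, and $\xi\sim\mathcal N(0,1)$. The set to be approximated is

$$
\mathcal B=\{b\in\mathbb R^n:\ \mathbb P(a_i^\top g\le b_i,\ i=1,\dots,n)\ge\beta\}.
$$

Put $z=\Phi^{-1}(\beta)>0$. Let $r<z$ be the unique solution of $\mathbb E[\xi\mid\xi>r]=z$, and put $\tau=1-\Phi(r)>1-\beta$. Define

$$
\begin{aligned}
\delta&=\frac{\mathbb E(\xi-z)_+}{\tau}=\frac{\Phi'(z)-z(1-\beta)}{\tau},\\
\Lambda&=\int_{-\infty}^r\Phi(y)^2\,dy=r\Phi(r)^2+2\Phi(r)\Phi'(r)-\frac{\Phi(\sqrt2\,r)}{\sqrt\pi},\\
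\rho_\beta&=2+\frac{(4\delta-\Lambda)_+}{2z}.
\end{aligned}\tag{2}
$$

These numbers depend only on $\beta$.

For a probability vector $p$ on $\{0,\dots,n\}$, let $U\sim p$ be independent of $Z$, and define

$$
\begin{aligned}
W(p)&=\max\ \mathbb E[a_U^\top g],\\
I_p(\sigma)&=\mathrm I(U;a_U+\sigma Z),\\
S_p(\sigma)&=\min\Big\{\mathrm I(U;V)+\frac{\mathbb E|a_U-a_V|^2}{4\sigma^2}\Big\},\qquad S_p(0)=H(p).
\end{aligned}
$$

The maximum is over couplings of $U$ and $g$, and the minimum is over couplings of $U$ with a second index $V\sim p$. The function $S_p$ is nonincreasing. Let $\mathcal P$ be the set of probability vectors with $p_0=1-\tau$, and write $p\cdot b=\sum_{i=1}^np_ib_i$.

**Lemma 1 (Known results):**

(a) For nonempty closed convex sets $A,B\subset\mathbb R^d$ of positive measure and $\lambda\in(0,1)$,
$$\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(B)).$$

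(b) If $\gamma(A)\ge\Phi(y)$, then the closed $h$-neighborhood of $A$ has measure at least $\Phi(y+h)$.

(c) Every law $\nu$ on $\mathbb R^d$ has a coupling $X\sim\nu$, $Z\sim\gamma$ with $\mathbb E|X-Z|^2\le2\,\mathrm{KL}(\nu\|\gamma)$.

(d) Let $Y_t=ta_U+Z$ and $\operatorname{mmse}(t)=\mathbb E\big|a_U-\mathbb E[a_U\mid Y_t]\big|^2$. Then $\mathrm I(U;Y_t)=\int_0^ts\operatorname{mmse}(s)\,ds$.

**Proof:** See [18], [19], [20] and [21], respectively. ∎

The next lemma is a conditional value-at-risk bound [22]. We take it at level $\tau$ instead of $1-\beta$, which makes it exact for a single constraint.

**Lemma 2:** The set $\mathcal B$ is convex. Moreover:

(i) If $W(p)\le p\cdot b$ for all $p\in\mathcal P$, then $b\in\mathcal B$.

(ii) If $b\in\mathcal B$ and $p\in\mathcal P$, then $p\cdot b\ge\tau z$ and $W(p)\le p\cdot b+\tau\delta$.

**Proof:** Convexity follows by applying Lemma 1(a) to the polyhedra that define $\mathcal B$.

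Let $f(g)=\max_{i\ge1}(a_i^\top g-b_i)$ and $T(y)=\inf\{c:\mathbb P(f(g)\le c)\ge\Phi(y)\}$. Then $T$ is nondecreasing, $T(\xi)$ has the law of $f(g)$, and $b\in\mathcal B$ if and only if $T(z)\le0$. The function $f$ is convex and 1-Lipschitz. Applying Lemma 1(a) and (b) to its sublevel sets gives the familiar fact that $T$ is also convex and 1-Lipschitz.

Now maximize $\mathbb E[a_U^\top g-b_U;\,U\ne0]$ over all joint laws with $\mathbb P(U\ne0)=\tau$. The best choice takes $\{U\ne0\}$ to be an event of probability $\tau$ on which $f$ is largest, and there takes $U$ to attain the maximum in $f$. Hence

$$
\max_{p\in\mathcal P}\,[W(p)-p\cdot b]=\mathbb E[T(\xi);\,\xi>r].
$$

By Jensen's inequality the right side is at least $\tau T(z)$, which proves (i). Since $T(\xi)\le T(z)+(\xi-z)_+$, it is at most $\tau T(z)+\tau\delta$. Finally, $b\in\mathcal B$ forces $b_i\ge z$ for each $i$. This proves (ii). ∎

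The following is a finite-sum form of the kind of comparison studied in [15], [16].

**Lemma 3:** For $0=\sigma_0<\sigma_1<\dots<\sigma_L$,

$$
W(p)\le\sum_{l=0}^{L-1}(\sigma_{l+1}-\sigma_l)\,I_p(\sigma_l)+\frac{1-p_0}{2\sigma_L}.
$$

**Proof:** Define

$$
w(\sigma)=\max\ \mathbb E\Big[a_U^\top g-\frac\sigma2|g-Z|^2\Big],
$$

where the maximum is over couplings of the independent pair $(U,Z)$ with $g$. Then $w(0)=W(p)$. Since $\mathbb E[a_U^\top Z]=0$, we may replace $a_U^\top g$ by $a_U^\top(g-Z)$. Completing the square gives $w(\sigma)\le(1-p_0)/(2\sigma)$.

With $Y=a_U+\sigma Z$, the objective equals $\mathbb E[Y^\top g]-\sigma d$. We can therefore attain the maximum by drawing $g$ from $Y$ alone, using an optimal coupling of these two vectors. For this maximizer, data processing gives $\mathrm I(U;g)\le I_p(\sigma)$.

Keep the law of $(U,g)$. Conditionally on each value of $U$, redraw $Z\sim\gamma$ so as to minimize its mean-square distance from $g$. The new $Z$ is still independent of $U$ and the objective does not decrease, so the new triple is also a maximizer. By Lemma 1(c), it satisfies

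$$
\tfrac12\mathbb E|g-Z|^2\le\sum_ip_i\,\mathrm{KL}\big(\mathrm{law}(g\mid U=i)\,\|\,\gamma\big)=\mathrm I(U;g)\le I_p(\sigma).
$$

Using this triple at $\sigma'>\sigma$ gives $w(\sigma')\ge w(\sigma)-(\sigma'-\sigma)I_p(\sigma)$. Summing over consecutive nodes proves the claim. ∎

To replace $I_p$ by a closed form, define for $0\le i,j\le n$ and $\sigma>0$

$$
K(\sigma)_{ij}=\exp\Big(-\frac{|a_i-a_j|^2}{4\sigma^2}\Big),
$$

and let $K(0)$ be the identity matrix. Put

$$
\mathcal V_\sigma=\{v\ge0:\ v^\top K(\sigma)v\le1\},\qquad G_\sigma(p,v)=-2\sum_{i=0}^np_i\ln\,(K(\sigma)v)_i .
$$

Part (i) below uses Bargmann's space of entire functions [23]. Part (ii) is the symmetric form of Sinkhorn duality, as in [24].

**Lemma 4:** For $\sigma\ge0$, the matrix $K(\sigma)$ is positive semidefinite, and:

(i) $I_p(\sigma)\le G_\sigma(p,v)$ for every $v\in\mathcal V_\sigma$.

(ii) $G_\sigma(p,v)\le S_p(\sigma)$ for some $v\in\mathcal V_\sigma$.

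**Proof:** For $\sigma=0$, Gibbs' inequality gives $I_p(0)\le H(p)\le-\sum_ip_i\ln v_i^2$, with equality in the second step at $v_i=\sqrt{p_i}$. Now let $\sigma>0$ and write $K=K(\sigma)$.

(i) Put $u_i=a_i/(\sqrt2\sigma)$. On $\mathbb C^d$, define

$$
\Gamma_i(\zeta)=\pi^{-d}e^{-|\zeta-u_i|^2},\qquad F(\zeta)=\sum_jv_j\,e^{u_j^\top\zeta-|u_j|^2/2}.
$$

If $\zeta$ has density $\Gamma_U$ given $U$, then $\sqrt2\sigma\operatorname{Re}\zeta$ has the form $a_U+\sigma Z$, and $\operatorname{Im}\zeta$ is independent noise. Thus $\mathrm I(U;\zeta)=I_p(\sigma)$.

Since $u_0=0$, we have $\int e^{u_i^\top\zeta+u_j^\top\bar\zeta}\,\Gamma_0=e^{u_i^\top u_j}$. It follows that $\int|F|^2\Gamma_0=v^\top Kv$ for every real $v$, so $K\succeq0$.

Let $v\in\mathcal V_\sigma$, and assume $v\neq0$, as otherwise there is nothing to prove. Then $Q=|F|^2\Gamma_0$ has mass at most one. Gibbs' inequality, applied to $Q$ and the density of $\zeta$, gives

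$$
I_p(\sigma)\le\sum_ip_i\int\Gamma_i\ln\frac{\Gamma_i}{Q}=\sum_ip_i\Big(|u_i|^2-2\,\mathbb E\ln|F(u_i+\eta)|\Big), \tag{3}
$$

where $\eta$ has density $\Gamma_0$.

For fixed $\eta$, the function $\lambda\mapsto F(u_i+\lambda\eta)$ is entire. By Jensen's formula, the mean of its log-modulus over $|\lambda|=1$ is at least $\ln F(u_i)$. The law of $\eta$ is invariant under multiplication by such $\lambda$. Also, $\ln|F(\zeta)|\le C(1+|\zeta|)$ for some $C$, so the two averages may be exchanged. Therefore

$$
\mathbb E\ln|F(u_i+\eta)|\ge\ln F(u_i)=\tfrac12|u_i|^2+\ln(Kv)_i .
$$

Substitution in (3) proves (i).

(ii) Set $v_i=0$ outside the support of $p$, and work on that support. Since $v^\top Kv\ge|v|^2$ for $v\ge0$, the function $2\sum_ip_i\ln v_i-v^\top Kv$ has a maximizer with positive entries. At this maximizer, $v_i(Kv)_i=p_i$. Hence $v^\top Kv=1$, and $\pi^*_{ij}=v_iK_{ij}v_j$ is a probability law. For any coupling $\pi$ of $U,V\sim p$,

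$$
0\le\mathrm{KL}(\pi\|\pi^*)=\mathrm I(U;V)+\frac{\mathbb E|a_U-a_V|^2}{4\sigma^2}+2\sum_ip_i\ln\frac{p_i}{v_i}.
$$

The last term equals $-G_\sigma(p,v)$. ∎

The next proof adapts the area argument of [13], [14] to an estimator whose law is required to be $p$.

**Lemma 5:** Let $\omega=\mathbb E\max_{i\ge1}a_i^\top g$ and $\ell=\ln(e/(1-\beta))$.

(i) For every $p$, $\int_0^\infty S_p(\sigma)\,d\sigma\le2W(p)$.

(ii) For $p\in\mathcal P$, the integral is at most $2W(p)-\tau\Lambda/2$.

(iii) For $p\in\mathcal P$, the integral is at most $\tau(\sqrt{2\ell}+2\omega)$.

**Proof:** (i) For $t\ge0$, let

$$
\Psi(t)=\max\ \mathbb E\Big[a_V^\top Z-\frac t2|a_V-a_U|^2\Big],
$$

where the maximum is over couplings of $(U,Z)$ with $V\sim p$. The objective equals $\mathbb E[a_V^\top Y_t]-t\,\mathbb E|a_U|^2$. So there is a maximizer $V_t$ that is conditionally independent of $U$ given $Y_t$. Put $D(t)=\mathbb E|a_{V_t}-a_U|^2$.

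The function $\Psi$ is convex and Lipschitz, and $-D(t)/2$ is a subgradient at $t$. We have $\Psi(0)=W(p)$, and the choice $V=U$ shows that $\Psi\ge0$. Consequently

$$
\int_0^\infty D(t)\,dt\le2W(p). \tag{4}
$$

With $\hat a_t=\mathbb E[a_U\mid Y_t]$, conditional independence gives

$$
D(t)=\operatorname{mmse}(t)+\mathbb E|a_{V_t}-\hat a_t|^2. \tag{5}
$$

Use the coupling $(U,V_t)$ with $t=1/(2\sigma)$ in the definition of $S_p(\sigma)$. Data processing and Lemma 1(d) give

$$
S_p(\sigma)\le\int_0^ts\operatorname{mmse}(s)\,ds+t^2D(t).
$$

Integrate against $|d\sigma|=dt/(2t^2)$. Tonelli's theorem, (4) and (5) yield

$$
\int_0^\infty S_p\le\frac12\int_0^\infty(\operatorname{mmse}+D)\le2W(p)-\frac12\int_0^\infty\mathbb E|a_{V_t}-\hat a_t|^2\,dt. \tag{6}
$$

This proves (i).

(ii) Fix $t$. Let $\kappa=\mathbb P(U=0\mid Y_t)$ and $e_t=\mathbb P(U=0,\,V_t\ne0)$. Since $|\hat a_t|\le1-\kappa$, we have $|a_{V_t}-\hat a_t|\ge\kappa$ on $\{V_t\ne0\}$. This event has probability $\tau$, and $\mathbb E[\kappa;\,V_t\ne0]=e_t$. By the Cauchy–Schwarz inequality,

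$$
\mathbb E|a_{V_t}-\hat a_t|^2\ge e_t^2/\tau .
$$

We claim that $e_t\ge\tau\Phi(r-t)$. This is clear if $e_t\ge\tau(1-\tau)=\tau\Phi(r)$. Otherwise, regard $\{V_t\ne0\}$ as a randomized test based on $Y_t$. Under $\mathcal N(0,I_d)$ it has size $e_t/(1-\tau)<1-\Phi(r)$. By the Neyman–Pearson lemma, it misses each alternative $\mathcal N(ta_i,I_d)$, $i\ge1$, with probability at least $\Phi(r-t)$. Since $U$ and $V_t$ have the same law,

$$
e_t=\mathbb P(U\ne0,\,V_t=0)\ge\tau\Phi(r-t).
$$

The last integral in (6) is therefore at least $\tau\int_0^\infty\Phi(r-t)^2dt=\tau\Lambda$.

(iii) Let $q$ be the law of $U$ given $U\ne0$. Take $U=V=0$ with probability $1-\tau$, and otherwise use an optimal coupling for $S_q(\sigma)$. The indicator of $\{U\ne0\}$ has entropy at most $\tau\ln(e/\tau)\le\tau\ell$, so $S_p\le\tau\ell+\tau S_q$. The independent coupling gives $S_p(\sigma)\le\tau/(2\sigma^2)$.

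Use the first bound for $\sigma\le1/\sqrt{2\ell}$ and the second for larger $\sigma$. By (i), $\int S_q\le2W(q)\le2\omega$, and (iii) follows. ∎

**Lemma 6:** If $\beta\ge0.95$, then $\rho_\beta=2$.

**Proof:** At $\beta=0.95$, evaluating (2) gives $1.147<r<1.149$, $\tau>0.125$, $\mathbb E(\xi-z)_+<0.021$ and $\Lambda>0.70$. Hence $4\delta<0.672<\Lambda$. Both $r$ and $\Lambda$ increase with $\beta$, so it suffices to show that $\delta$ is nonincreasing in $r$.

Let $\psi$ be the inverse of $-\ln(1-\Phi)$. It is increasing, and it is concave because $1-\Phi$ is log-concave. If $X$ is a standard exponential variable, then $\xi_r=\psi(\psi^{-1}(r)+X)$ has the law of $\xi$ given $\xi>r$. Thus $\delta(r)=\mathbb E(\xi_r-\mathbb E\xi_r)_+$.

Let $r'>r$ and $A=\{\xi_{r'}>\mathbb E\xi_{r'}\}$. Both $\xi_r-\xi_{r'}$ and $\mathbf 1_A$ are nondecreasing functions of $X$, so their covariance is nonnegative. Therefore

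$$
\delta(r)\ge\operatorname{Cov}(\xi_r,\mathbf 1_A)\ge\operatorname{Cov}(\xi_{r'},\mathbf 1_A)=\delta(r').\qquad∎
$$

At lower confidence levels, (2) gives, for example, $\rho_{0.9}<2.15$ and $\rho_{0.8}<2.49$.

## III. Main result

Return to problem (1), and let $s_i=(M_i\Sigma M_i^\top)^{1/2}$. A row with $s_i=0$ is a deterministic constraint and can be imposed directly, so we assume $s_i>0$. Let $R_{ij}=M_i\Sigma M_j^\top/(s_is_j)$ be the correlation between rows $i$ and $j$.

Fix $\varepsilon\in(0,1]$, and define the scales

$$
\sigma_0=0,\qquad\sigma_l=\frac{\varepsilon z}{4\ln(en/\tau)}\Big(1+\frac\varepsilon2\Big)^{l-1}\quad(l\ge1). \tag{7}
$$

Let $L$ be the first index with $\sigma_L\ge2/(\varepsilon z)$. Let $K_0$ be the identity matrix of order $n+1$. For $l\ge1$, let $K_l$ be the symmetric matrix with entries

$$
(K_l)_{00}=1,\qquad(K_l)_{0i}=e^{-1/(4\sigma_l^2)},\qquad(K_l)_{ij}=e^{-(1-R_{ij})/(2\sigma_l^2)}\qquad(i,j\ge1).
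$$

For slack vectors $v=(v^0,\dots,v^{L-1})$ with $v^l\in\mathbb R^{n+1}$, and for $i=1,\dots,n$, set

$$
h_i(v)=\frac1{2\sigma_L}-2\sum_{l=0}^{L-1}(\sigma_{l+1}-\sigma_l)\Big[\ln(K_lv^l)_i+\frac{1-\tau}{\tau}\ln(K_lv^l)_0\Big]. \tag{8}
$$

**Theorem 1:** Consider the deterministic problem

$$
\begin{aligned}
\min_{x,\,v}\quad&J(x)\\
\text{subject to}\quad&v^l\ge0,\quad(v^l)^\top K_lv^l\le1,&&l=0,\dots,L-1,\\
&M_i\mu(x)+s_ih_i(v)\le m_i,&&i=1,\dots,n.
\end{aligned}\tag{9}
$$

(i) *Safety.* If $(x,v)$ is feasible for (9), then $x$ is feasible for (1).

(ii) *Conservatism.* The conservatism of (9) is at most $(1+\varepsilon)\rho_*$, where

$$
\rho_*=\min\Big\{\rho_\beta,\ \frac{\sqrt{2\ln(e/(1-\beta))}+2\omega}{z}\Big\}
$$

and $\omega$ is the expected largest coordinate of a $\mathcal N(0,R)$ vector. In particular, for $\beta\ge0.95$ the conservatism is at most $2(1+\varepsilon)$ for all $n$, $d$, $M$ and $\Sigma$.

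(iii) *Convexity and size.* If $\mu$ is affine, then the constraints of (9) are jointly convex in $(x,v)$. There are $L(n+1)$ slack variables, and $L=O\big(\varepsilon^{-1}\ln(\varepsilon^{-1}\ln 8n)\big)$ uniformly over $\beta\in[0.6,1)$.

**Proof:** Set $a_i=\Sigma^{1/2}M_i^\top/s_i$ and $b_i(x)=(m_i-M_i\mu(x))/s_i$. The $a_i$ are unit vectors with $a_i^\top a_j=R_{ij}$, so $K_l=K(\sigma_l)$. A decision $x$ satisfies the chance constraint with covariance $\rho^2\Sigma$ if and only if $b(x)/\rho\in\mathcal B$.

The constraints of (9) say that $v\in\mathcal V:=\prod_{l<L}\mathcal V_{\sigma_l}$ and $h(v)\le b(x)$. For $p\in\mathcal P$, equation (8) gives

$$
p\cdot h(v)=\frac{\tau}{2\sigma_L}+\sum_{l=0}^{L-1}(\sigma_{l+1}-\sigma_l)\,G_{\sigma_l}(p,v^l). \tag{10}
$$

By Lemma 4, the set $\mathcal V$ is convex. It is compact because $|v^l|^2\le(v^l)^\top K_lv^l$ for $v^l\ge0$. Each $h_i$ is convex, and is continuous as a map from $\mathcal V$ to $(-\infty,\infty]$.

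(i) Let $(x,v)$ be feasible. Lemma 3, Lemma 4(i) and (10) give

$$
W(p)\le p\cdot h(v)\le p\cdot b(x)\qquad\text{for all }p\in\mathcal P.
$$

By Lemma 2(i), $b(x)\in\mathcal B$.

(ii) Let $\rho=(1+\varepsilon)\rho_*$, and suppose that $b=b(x)/\rho\in\mathcal B$. Note that $\rho_*\ge1$, because $1-\beta\le e^{-z^2/2}$ and $\omega\ge0$. We first find slack vectors for each fixed $p\in\mathcal P$, and then remove the dependence on $p$.

Lemmas 5(ii) and 2(ii) give

$$
\int_0^\infty S_p\le2\,p\cdot b+\frac\tau2(4\delta-\Lambda)\le\rho_\beta\,p\cdot b,
$$

where the last step uses $p\cdot b\ge\tau z$. Applying this same lower bound in Lemma 5(iii), we conclude that $\int_0^\infty S_p\le\rho_*\,p\cdot b$.

Put $c=1+\varepsilon/2$. For $l\ge1$, we have $\sigma_{l+1}-\sigma_l=c\,(\sigma_l-\sigma_l/c)$. The intervals $(\sigma_l/c,\sigma_l)$ are disjoint and $S_p$ is nonincreasing, so

$$
\sum_{l=1}^{L-1}(\sigma_{l+1}-\sigma_l)S_p(\sigma_l)\le c\int_0^\infty S_p .
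$$

Next, $H(p)\le\tau\ln(en/\tau)$. By (7) and the choice of $L$, each of $\sigma_1S_p(0)$ and $\tau/(2\sigma_L)$ is at most $\varepsilon\tau z/4$. Choosing each $v^l$ by Lemma 4(ii) and using (10), we obtain

$$
\min_{v\in\mathcal V}\ p\cdot h(v)\le\Big(1+\frac\varepsilon2\Big)\rho_*\,p\cdot b+\frac{\varepsilon\tau z}2\le\rho\,p\cdot b=p\cdot b(x). \tag{11}
$$

Now let $\Delta=\min_{v\in\mathcal V}\max_i\,[h_i(v)-b_i(x)]$. This minimum is finite and attained. Suppose that $\Delta>0$.

Let $\mathcal V^\circ$ consist of the points of $\mathcal V$ with all entries positive. It is convex and dense in $\mathcal V$, and $h$ is finite on it. The convex set

$$
\{y\in\mathbb R^n:\ y\ge h(v)-b(x)\text{ for some }v\in\mathcal V^\circ\}
$$

is disjoint from the open convex set $\{y:\max_iy_i<\Delta\}$. Separating them gives a probability vector $\lambda$ such that $\sum_i\lambda_i[h_i(v)-b_i(x)]\ge\Delta$ on $\mathcal V^\circ$. By continuity, this also holds on $\mathcal V$. That contradicts (11) for $p=(1-\tau,\tau\lambda)$.

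Hence $\Delta\le0$, and $x$ is feasible for (9) with a suitable $v$. The statement for $\beta\ge0.95$ follows from Lemma 6.

(iii) Convexity follows from that of $\mathcal V$ and the $h_i$. By (7),

$$
L\le2+\frac{\big[\ln\big(8\ln(en/\tau)/(\varepsilon z)^2\big)\big]_+}{\ln(1+\varepsilon/2)}.
$$

For $\beta\ge0.6$, we have $z>1/4$ and $\ln(1/\tau)\le\ln(1/(1-\beta))=O(z^2)$. This gives the stated bound. ∎

The slack variables describe a risk allocation at several scales. At $l=0$, the numbers $(v_i^0)^2$ are shares of a unit budget, and each row benefits only from its own share. At $l\ge1$, the weight given to one row also benefits the rows strongly correlated with it. This is why many similar constraints do not exhaust the budget.

The number $\omega$ enters only the analysis and is not needed to set up (9). If $\omega$ stays bounded and $\beta\to1$, then $\rho_*\to1$.

The proofs of (i) and (ii) treat one $x$ at a time, and the scales (7) do not involve $\Sigma$. Safety and the bound $(1+\varepsilon)\rho_\beta$ therefore also hold for a decision-dependent covariance $\Sigma(x)$, provided that $s_i(x)>0$. In that case (9) remains explicit but need not be convex.

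## IV. Combination with boxes and with Boole's inequality

On a particular instance, an older approximation may accept decisions that (9) rejects. A single convex program can retain these decisions too.

Write $\Sigma=\theta\operatorname{diag}(\lambda_1,\dots,\lambda_d)\theta^\top$ with $\theta$ orthogonal, and let $\overline M=M\theta$. The approximation of [1] requires $b(x)\ge h^{(2)}$, where

$$
h_i^{(2)}=\frac1{s_i}\sum_{j=1}^d\sqrt{\lambda_j}\,\Big[(\overline M_{ij})_+\Phi^{-1}(\beta_j^+)+(-\overline M_{ij})_+\Phi^{-1}(\beta_j^-)\Big]. \tag{12}
$$

Its slack variables range over the set $C_2$ defined by

$$
\beta\le\beta_j^\pm\le1,\qquad\sum_j\ln(\beta_j^++\beta_j^--1)\ge\ln\beta .
$$

In [1], the last condition is written as a product of factors in $[0,1]$, which implies the lower bounds $\beta_j^\pm\ge\beta$. The product is regarded there as an obstacle to convexity, but the logarithmic form shows that $C_2$ is convex. The functions (12) are convex as well, since $\Phi^{-1}$ is convex on $[1/2,1]$.

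Risk allocation by Boole's inequality requires $b_i(x)\ge h_i^{(3)}=\Phi^{-1}(1-\alpha_i)$. Here $\alpha$ ranges over $C_3=\{\alpha\ge0:\sum_i\alpha_i\le1-\beta\}$. Finally, put $h^{(1)}=h$ and $C_1=\mathcal V$.

**Corollary 1:** Consider the constraints

$$
b(x)\ge\sum_{k=1}^3t_k\,h^{(k)}(u_k/t_k),\qquad u_k\in t_kC_k,\qquad t_k\ge0,\qquad\sum_{k=1}^3t_k=1, \tag{13}
$$

where a term with $t_k=0$ is zero. They form a safe approximation of (1), and they are jointly convex when $\mu$ is affine. They accept every decision accepted by (9), by [1, Theorem 1] or by risk allocation. In particular, their conservatism is at most $(1+\varepsilon)\rho_*$.

**Proof:** Each of the three approximations is safe, so every finite value of $h^{(k)}$ on $C_k$ lies in $\mathcal B$. The set $\mathcal B$ is convex by Lemma 2, and it is closed under increasing any coordinate. Hence (13) is safe.

Perspectives of convex functions are convex, as are cones over convex sets. This gives joint convexity. Taking $t_k=1$ recovers the $k$th approximation. ∎

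## V. Application to linear Gaussian-Markov models

Consider a linear system with Gaussian disturbances and an open-loop input sequence. The stacked output $\phi=(y_1,\dots,y_N)$ is Gaussian, with fixed covariance and a mean that is affine in the inputs. For a convex cost and polyhedral output constraints, (9) and (13) are therefore convex programs. Their conservatism bound $(1+\varepsilon)\rho_\beta$ does not depend on the horizon, the sampling period or the state dimension.

Two scalar examples show that the earlier methods have no such bound. In both, the input is zero, the $w_k$ are independent $\mathcal N(0,1)$ variables, and the requirement is $\mathbb P(y_k\le\bar y,\ k=1,\dots,N)\ge\beta$ with $\beta$ fixed. Divide the least $\bar y$ that a method certifies by the least $\bar y$ that is truly feasible. By scaling, this ratio is a lower bound on the conservatism of the method.

*Example 1:* Let $y_0=0$ and $y_k=y_{k-1}+N^{-1/2}w_k$. This is a noisy integrator sampled $N$ times over a unit interval.

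By Lévy's maximal inequality, $\bar y=\Phi^{-1}((1+\beta)/2)$ is feasible for every $N$. At $\beta=0.95$, Theorem 1 therefore shows that (9) certifies $\bar y=3.92(1+\varepsilon)$ for every $N$.

For the box, put $\vartheta_j=(2j-1)\pi/(2N+1)$. The covariance $\Sigma_{jk}=\min(j,k)/N$ has simple eigenvalues, with

$$
\lambda_j=\frac1{4N\sin^2(\vartheta_j/2)},\qquad\theta_{kj}=\frac{2\sin(k\vartheta_j)}{\sqrt{2N+1}}.
$$

Since $\beta_j^\pm\ge\beta$, (12) requires $\bar y\ge z\sum_j\sqrt{\lambda_j}\,|\theta_{kj}|$ for every $k$. Each column of $\theta$ is a unit vector with entries at most $2/\sqrt{2N+1}$ in magnitude, so $\sum_k|\theta_{kj}|\ge\sqrt{2N+1}/2$. Also, $\sqrt{\lambda_j}\ge1/(\sqrt N\vartheta_j)$. Averaging over $k$ gives

$$
\bar y\ge\frac{z(2N+1)^{3/2}}{2\pi N^{3/2}}\sum_{j=1}^N\frac1{2j-1}\ge\frac{z\ln N}{\sqrt2\,\pi}.
$$

For Hunter's bound, let $A_k=\{y_k>\bar y\}$, where necessarily $\bar y>0$. Given a rooted spanning tree on $\{1,\dots,N\}$, the bound equals

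$$
\mathbb P(A_{\rm root})+\sum_{k\ne\rm root}\mathbb P\big(A_k\setminus A_{{\rm parent}(k)}\big).
$$

For $k\ge N/2$, the event $\{\bar y<y_k\le\bar y+N^{-1/2}\}$ has probability at least $N^{-1/2}\Phi'(\sqrt2(\bar y+1))$. Given such a value of $y_k$, any other $y_j$ is normal with mean at most $y_k$ and variance at least $1/(2N)$. So $y_j\le\bar y$ with conditional probability at least $\Phi(-\sqrt2)$. For every tree, certification thus requires

$$
(N/2-1)\,N^{-1/2}\,\Phi(-\sqrt2)\,\Phi'\big(\sqrt2(\bar y+1)\big)\le1-\beta .
$$

This forces $\bar y=\Omega(\sqrt{\ln N})$. Boole's sum is at least Hunter's bound, so the same holds for every risk allocation.

Finally, the confidence ellipsoid requires $\bar y^2$ to be at least the $\beta$-quantile of $\chi_N^2$. Table I collects these bounds.

**Table I. Least certified level $\bar y$ in Example 1, for $\beta=0.95$.**

| Method | Least $\bar y$ |
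|---|---|
| Exact constraint | $\le1.96$ |
| Program (9) or (13) | $\le3.92(1+\varepsilon)$ |
| Boole or Hunter | $\Omega(\sqrt{\ln N})$ |
| Box of [1] | $\Omega(\ln N)$ |
| Confidence ellipsoid | $\Omega(\sqrt N)$ |

*Example 2:* Let $y_k=w_k+\frac12w_{k-1}$. By the union bound, $\bar y=\big(\tfrac52\ln(N/(1-\beta))\big)^{1/2}$ is feasible.

The covariance is tridiagonal, with simple eigenvalues $\frac54+\cos\frac{j\pi}{N+1}\ge\frac14$. Its unit eigenvectors have entries at most $\sqrt{2/(N+1)}$ in magnitude. Each row of $\theta$ is also a unit vector, so (12) requires $\bar y\ge z\sqrt{(N+1)/8}$. The conservatism of the box is therefore $\Omega(\sqrt{N/\ln N})$, while that of (9) is at most $(1+\varepsilon)\rho_\beta$.

## VI. Discussions

Theorem 1 measures conservatism in noise amplitude, or equivalently in constraint margins. It does not assert that the violation probability at the optimum is within a constant factor of $1-\beta$. We do not claim that the factor 2 is optimal for (9), and our bound $\rho_\beta$ diverges as $\beta\downarrow1/2$.

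The guarantee also has a computational price. Program (9) has $L(n+1)$ slack variables and up to $L(n+1)^2$ matrix entries. In comparison, [1] uses $2d$ slack variables and risk allocation uses $n$.

The comparisons in Section V are asymptotic, and we report no numerical experiments. With few or weakly correlated constraints, risk allocation can be tighter than (9). The combined form (13) is never worse than either.

## VII. Conclusions

Joint chance constraints with additive Gaussian noise have a closed-form safe approximation whose conservatism is bounded independently of the dimension, the covariance and the number of constraints. The bound is arbitrarily close to 2 for $\beta\ge0.95$, and the constraints are convex for affine means. The approximation can be enlarged to contain the box approximation of [1] and Boole risk allocation, both of which become arbitrarily conservative on scalar Gaussian-Markov models.
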